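# Large deviations for Feynman–Kac particle systems with systematic sampling selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a large deviation principle, over any fixed number of generations, for the particle approximation of a Feynman–Kac flow with systematic sampling selection, used without sorting or shuffling. The potentials are positive and bounded, and the weight of a particle is assumed to have an absolutely continuous law given its parent. No mixing is required. The rate function is expressed through the principal eigenvalue of an operator attached to a Markov chain on the unit cube, and also as a minimal relative entropy.

Some assumption on the weights is necessary. In a three-state model with two-valued potentials and uniformly mixing mutations the principle is false, because the exponential rate of an error depends on whether the number of particles is a multiple of ten. On finite state spaces the principle is recovered along sufficiently divisible population sizes.

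*Keywords:* Feynman–Kac formulae, sequential Monte Carlo, systematic sampling, large deviations, Markov chains.

*Mathematics Subject Classification:* Primary 65C35, 60F10. Secondary 60G35, 60J05.

## 1. Introduction

Consider a Markov chain $(X_k)_{k\ge0}$ on a measurable space $E$, with initial law $\eta_0$ and kernels $K_k$. Write $\mathcal B_b(E)$ for the bounded measurable functions and $M_1(E)$ for the probability measures. Positive potentials $g_k\in\mathcal B_b(E)$ define the Feynman–Kac measures

$$
\eta_k(\varphi)=\frac{\gamma_k(\varphi)}{\gamma_k(1)},\qquad \gamma_k(\varphi)=\mathbb E\Big[\varphi(X_k)\prod_{j=1}^k g_j(X_{j-1})\Big].
$$

They satisfy $\eta_k=\Phi_k(\eta_{k-1})$, where $\Phi_k(\mu)(\varphi)=\mu(g_kK_k\varphi)/\mu(g_k)$. A particle algorithm approximates $\eta_k$ by the empirical measure $\eta_k^N$ of $N$ particles that undergo alternate selections and mutations.

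For multinomial selection, the probability of an error of fixed size is well understood. Under suitable conditions, $(\eta_0^N,\dots,\eta_n^N)$ satisfies a large deviation principle with rate function

$$
H(\mu_0\,|\,\eta_0)+\sum_{k=1}^n H\big(\mu_k\,|\,\Phi_k(\mu_{k-1})\big),\tag{1}
$$

where $H$ denotes relative entropy. This is due to Del Moral and Guionnet [5]. See [3, 4] for the strong topology and [9] for moderate deviations. These results rest on the fact that each generation is an independent sample from a law determined by the preceding empirical measure.

Systematic sampling selection [1, 2] is faster and widely used, but it lacks this property. It draws one uniform variable per generation, and its outcome depends on the order of the particles, which is inherited from earlier generations. For unfavourable orders it is not consistent [8, 11, 12].

Gentil and Rémillard [11] conjectured that the particle system nevertheless converges when $\eta_0$ and the kernels are absolutely continuous. They proved a functional central limit theorem for the first selection, with the mean weight replaced by a constant, by studying a Markov chain of fractional parts. They also identified the two remaining obstacles: the random normalization and the later generations. Gerber, Chopin and Whiteley [12] proved consistency after sorting the particles along a Hilbert curve. Flenghi and Jourdain [10] handled the random normalization in a central limit theorem for one step of stratified selection. We know of no large deviation principle for the particle system with systematic selection.

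We establish such a principle for every fixed horizon, when the weights have absolutely continuous conditional laws (Theorems 3.1 and 3.2). The principle can fail when the weights have atoms (Theorem 4.2), whereas multinomial selection satisfies it on every finite state space.

The idea of freezing the normalization and following fractional parts comes from [11]. We apply it to all generations at once, reading the population one family tree at a time. The resulting chain is studied with classical tools: Nagaev's spectral method [13, 14], exponential tilting of Markov additive processes [15], and an entropy formula of Donsker–Varadhan type [7]. The main difficulty is to return to the true algorithm, since a tiny change of normalization can alter one offspring number and thereby the whole next selection.

Section 2 describes the algorithm and the chain. Section 3 contains the large deviation principle, which relies on results about the chain proved in the appendix. Section 4 compares selection methods and treats finite state spaces.

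## 2. Algorithm and associated Markov chain

The horizon $n\ge1$ is fixed. Multiplying a potential by a constant changes nothing, so outside the examples we assume $0<g_k\le1$. The potentials need not be bounded away from zero. On $\mathbb R^n$, $|\cdot|$ is the maximum norm.

### 2.1. The algorithm

The initial particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. For $1\le k\le n$, draw an independent uniform variable $U_k$ on $[0,1)$ and set

$$
F_k^i=\sum_{j\le i}g_k(\xi_{k-1}^j),\qquad A_k=\frac{F_k^N}{N},\qquad C_k^i=\Big\lfloor U_k+\frac{F_k^i}{A_k}\Big\rfloor,\qquad 0\le i\le N.\tag{2}
$$

Particle $i$ has $C_k^i-C_k^{i-1}$ children. The $N$ children are listed in the order of their parents and move independently according to $K_k$. This gives $\xi_k^1,\dots,\xi_k^N$. We write $\eta^N=(\eta_0^N,\dots,\eta_n^N)$.

With the convention $K_0(x,\cdot)=\eta_0$, our main assumption is the following.

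**(AC)** For $1\le k\le n$ and every $x\in E$, the law of $g_k$ under $K_{k-1}(x,\cdot)$ is absolutely continuous.

For $n=1$ this is the hypothesis of [11, Theorem 3.2]. It holds on $\mathbb R^d$ if $\eta_0$ and the kernels have densities and each $g_k$ is continuously differentiable with $\nabla g_k\ne0$ almost everywhere. This includes the bootstrap filter for nondegenerate linear Gaussian models. Nothing is required of $K_n$. If $K_n$ is the identity, then $\eta_n^N$ is the population just after the last selection.

### 2.2. The chain of phases

Consider the rooted tree of height $n$ in which each vertex of level less than $n$ has an infinite ordered list of children. Give the root a label of law $\eta_0$. Given the earlier levels, give the vertices $v$ of level $k$ independent labels $x_v$ of law $K_k(y_v,\cdot)$, where $y_v$ is the label of the parent. For the root, $y_v$ is an arbitrary fixed point. Let $\mathbf P$ be the law of the labelled tree $\omega$.

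Fix $\alpha\in(0,1]^n$ and a *phase* $s\in\mathsf S=[0,1]^n$. We keep the root and proceed level by level. If $v_1,\dots,v_p$ are the kept vertices of level $k-1$, in order, set

$$
r_i=s_k+\frac1{\alpha_k}\sum_{j\le i}g_k(x_{v_j})\quad(0\le i\le p),\qquad c_0=0,\qquad c_i=\lfloor r_i\rfloor\quad(1\le i\le p).\tag{3}
$$

Keep the first $c_i-c_{i-1}$ children of $v_i$. The case $p=0$ is allowed. This recursion defines:

- the new phase $T(s,\omega)\in\mathsf S$, whose $k$th coordinate is $r_p-c_p$;
- the measures $L_k(s,\omega)=\sum_v\delta_{x_v}$, where $v$ ranges over the kept vertices of level $k$;
- the *margin* $d(s,\omega)$, the smallest distance to $\mathbb Z$ among the numbers $r_i$ with $i\ge1$, over all levels.

Only the finite subtree $\mathbb T_\alpha$, in which each non-terminal vertex has its first $\lceil 2+2/\min_k\alpha_k\rceil$ children, will matter. Let $D$ be its number of vertices.

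Let $\omega_1,\omega_2,\dots$ be independent with law $\mathbf P$. Then $S_j=T(S_{j-1},\omega_j)$ is a Markov chain, and $\mathbb P_s$ indicates that $S_0=s$. Put

$$
L_k^m=\sum_{j=1}^mL_k(S_{j-1},\omega_j),\qquad N_k^m=L_k^m(1),\qquad J_m=(N_k^m-m)_{1\le k\le n},\qquad Y_m=S_m+J_m.
$$

By (3),

$$
Y_{m,k}=s_k-m+L_{k-1}^m(g_k)/\alpha_k.\tag{4}
$$

We shall often use the following property.

**(P)** The labels of levels less than $k-1$ determine $Y_{m,1},\dots,Y_{m,k-1}$ and the kept vertices of level $k-1$. Given those labels, these vertices have independent labels of laws $K_{k-1}(y_v,\cdot)$.

The algorithm can be realized on $\omega_1,\dots,\omega_N$, with $U$ independent of the trees. Run (3) through the $N$ trees one level at a time, starting from $s_k=U_k$ and using $\alpha_k=A_k$. We use this realization throughout.

Finally, if each tree is independently "bad" with probability $p$, then

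$$
\mathbb P(\text{at least }\varepsilon m\text{ of the first }m\text{ trees are bad})\le2^mp^{\varepsilon m}.\tag{5}
$$

## 3. Large deviations for systematic sampling selection

Let $\mathcal M=M_1(E)^{n+1}$ and $\mathcal B=\mathcal B_b(E)^{n+1}$. For $\mu\in\mathcal M$ and $f\in\mathcal B$, write

$$
\mu(f)=\sum_{k=0}^n\mu_k(f_k),\qquad \|f\|=\max_k\|f_k\|_\infty,\qquad \alpha(\mu)=\big(\mu_{k-1}(g_k)\big)_{1\le k\le n}.
$$

Define $L(f)$ and $L^m(f)$ in the same way as $\mu(f)$. For $t\in\mathbb R^n$, let $\bar t=(-\sum_kt_k,t_1,\dots,t_n)\in\mathcal B$. Then $\mu(\bar t)=0$ and $L^m(\bar t)=t\cdot J_m$. We give $\mathcal M$ the strong topology, which is generated by the maps $\mu\mapsto\mu(f)$, and the $\sigma$-field generated by the same maps.

Under (AC), Theorem A.5 shows that the operator

$$
\mathcal K_f\varphi(s)=\int e^{L(s,\omega)(f)}\,\varphi\big(T(s,\omega)\big)\,\mathbf P(d\omega)
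$$

on $C(\mathsf S)$ has a simple dominant eigenvalue. We denote it by $e^{\Lambda_\alpha(f)}$. Define

$$
I(\mu)=\sup_{f\in\mathcal B}\big\{\mu(f)-\Lambda_{\alpha(\mu)}(f)\big\}.\tag{6}
$$

**Theorem 3.1.** *Assume (AC). Then $I$ has compact level sets, and for every measurable $\Gamma\subset\mathcal M$,*

$$
-\inf_{\Gamma^\circ}I\le\liminf_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in\Gamma)\le\limsup_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in\Gamma)\le-\inf_{\overline\Gamma}I.
$$

The counterpart of (1) is the following formula.

**Theorem 3.2.** *Assume (AC), let $\mu\in\mathcal M$, and define $T$ and $L$ with $\alpha=\alpha(\mu)$. Then*

$$
I(\mu)=\min_Q H(Q\,|\,Q_S\otimes\mathbf P).\tag{7}
$$

*The minimum is over laws $Q$ of a pair $(S,\omega)$ such that $T(S,\omega)$ and $S$ have the same law $Q_S$, and $\mathbb E_QL_k=\mu_k$ for $0\le k\le n$. Here $\min\emptyset=\infty$.*

**Corollary 3.3.** *Assume (AC).*

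*(i) The only zero of $I$ is $(\eta_0,\dots,\eta_n)$. For $\varphi\in\mathcal B_b(E)$ and $\varepsilon>0$, the quantity $e(\varepsilon)=\inf\{I(\mu):|\mu_n(\varphi)-\eta_n(\varphi)|\ge\varepsilon\}$ belongs to $(0,\infty]$. For all but countably many $\varepsilon$,*

$$
\lim_{N\to\infty}\frac1N\log\mathbb P\big(|\eta_n^N(\varphi)-\eta_n(\varphi)|\ge\varepsilon\big)=-e(\varepsilon).
$$

*(ii) The vector $A=(A_1,\dots,A_n)$, whose product estimates $\gamma_n(1)$, satisfies a large deviation principle on $(0,1]^n$ with rate function $\alpha\mapsto-\inf_{t\in\mathbb R^n}\Lambda_\alpha(\bar t)$.*

**Remark 3.1.** Take $n=1$, let $K_1$ be the identity, and put $w=g_1/\mu_0(g_1)$. Then (7) becomes

$$
I(\mu_0,\mu_1)=H(\mu_0\,|\,\eta_0)+\min\ \mathrm{Inf}(S;X),
$$

where $\mathrm{Inf}$ is mutual information. The minimum is over pairs such that $X\sim\mu_0$, the fractional part of $S+w(X)$ has the law of $S$, and $\mathbb E[\lfloor S+w(X)\rfloor\varphi(X)]=\mu_1(\varphi)$ for all $\varphi$. Thus a selection error is paid for by ordering the particles so that their states carry information about the phase.

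In the proofs we assume (AC) and work in the compact space $\mathcal X\supset\mathcal M$ of $(n+1)$-tuples of finitely additive probabilities, with the topology generated by the same maps. We extend $I$ to $\mathcal X$ by (6), setting $I(\mu)=\infty$ if a coordinate of $\alpha(\mu)$ vanishes. Neighbourhoods are open and defined by finitely many test functions.

### 3.1. The upper bound

**Proposition 3.4.** *For $\alpha\in(0,1]^n$, $f\in\mathcal B$ and $\varepsilon>0$, there is $\delta>0$ such that*

$$
\limsup_{N\to\infty}\frac1N\log\mathbb E\big[e^{N\eta^N(f)};\,|A-\alpha|\le\delta\big]\le\Lambda_\alpha(f)+\varepsilon.
$$

*Proof.* Let $a=\min_k\alpha_k$, $\delta\le a/2$ and $|\beta-\alpha|\le\delta$. For $z\in[-\delta,1+\delta]^n$, run (3) with $(\beta,z)$ in place of $(\alpha,s)$, but allow any integers $0=c_0\le c_1\le\cdots$ such that $r_i-c_i\in[-\delta,1+\delta]$. Call the possible sets $V$ of kept vertices *admissible*. They lie in $\mathbb T_\alpha$, so there are at most $2^D$ of them. Each has its measures $L^V$ and a final phase $z^V\in[-\delta,1+\delta]^n$.

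Let $\hat z$ be the coordinatewise projection of $z$ on $\mathsf S$. For a given list of vertices, the numbers $r_i$ computed from $(\beta,z)$ and from $(\alpha,\hat z)$ differ by at most $b\delta$, where $b=1+2D/a^2$. Suppose that $d(\hat z,\omega)>(b+1)\delta$. By induction on the level, the only admissible set is then the one given by (3) for $(\alpha,\hat z)$, and $|z^V-T(\hat z,\omega)|\le b\delta$.

Let $h$ be the positive continuous eigenfunction of $\mathcal K_f$, and let $w_h$ be its modulus of continuity. With $q$ as in Lemma A.1,

$$
\int\sum_Ve^{L^V(f)}h\big(\widehat{z^V}\big)\,d\mathbf P\le e^{\Lambda_\alpha(f)}h(\hat z)+e^{D\|f\|}\Big(w_h(b\delta)+2^D\|h\|_\infty\, q\big((b+1)\delta\big)\Big).
$$

For small $\delta$, the right side is at most $e^{\Lambda_\alpha(f)+\varepsilon}h(\hat z)$, uniformly in $\beta$ and $z$. Now consider sequences of admissible sets in $\omega_1,\dots,\omega_N$, where the first starts from a fixed phase $u$ and each later one starts from the final phase of its predecessor. Iterating the inequality gives

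$$
\mathbb E\sum_{V_1,\dots,V_N}\exp\Big(\sum_{j=1}^NL^{V_j}(f)\Big)\le\frac{\max h}{\min h}\,e^{N(\Lambda_\alpha(f)+\varepsilon)}.\tag{8}
$$

Take a deterministic $N^{-2}$-net, of polynomial size, of the pairs $(\beta,u)$ with $|\beta-\alpha|\le\delta$ and $u\in\mathsf S$. On $\{|A-\alpha|\le\delta\}$, some point of the net is within $N^{-2}$ of $(A,U)$. Since $F_k^i\le N$, for this point and large $N$ we have

$$
u_k+F_k^i/\beta_k-C_k^i\in[-\delta,1+\delta]\qquad\text{for all }i,k.
$$

The vertices kept by the algorithm therefore form one of the sequences in (8). Summing (8) over the net completes the proof. ∎

We deduce that, for every $\mu\in\mathcal X$,

$$
\inf_{G\ni\mu}\ \limsup_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in G)\le-I(\mu),\tag{9}
$$

where $G$ ranges over neighbourhoods. If $\alpha=\alpha(\mu)$ has positive coordinates, apply Proposition 3.4 to $G=\{\nu:|\alpha(\nu)-\alpha|<\delta,\ \nu(f)>\mu(f)-\varepsilon\}$, and optimize over $f$ and $\varepsilon$.

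Otherwise let $k$ be the first index with $\alpha_k=0$. Suppose that $A_j>\alpha_j/2$ for $j<k$ and that $A_k<\theta/2$. Generation $k-1$ then lies in copies of a fixed finite subtree, of size $D'$ say, and at least half of its members have $g_k<\theta$. So at least $N/(2D')$ of these subtrees contain such a label at level $k-1$. The probability that a given subtree does so tends to zero with $\theta$, and (5) gives (9).

### 3.2. The lower bound

Theorem A.5 associates with $\alpha$ and $f$ a tilted chain, of law $\widetilde{\mathbb P}$, under which $L^m/m$ tends to a tuple of measures $\mu^f$. Call $f$ *balanced* if every $\mu_k^f$ has mass one. Put $\mathcal H(f)=\mu^f(f)-\Lambda_\alpha(f)$, which is nonnegative because $\Lambda_\alpha$ is convex and $\Lambda_\alpha(0)=0$.

**Lemma 3.5.** *Let $\mu\in\mathcal X$ satisfy $I(\mu)<\infty$, and put $\alpha=\alpha(\mu)$. For each neighbourhood $G$ of $\mu$ and each $\varepsilon>0$, there is a balanced $f$ with $\mu^f\in G$ and $\mathcal H(f)\le I(\mu)+\varepsilon$.*

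*Proof.* Since $\Lambda_\alpha(\bar t)\ge-I(\mu)$ for all $t$, Theorem A.6(i) applies. Let $\phi=(\phi^1,\dots,\phi^p)$ be the elements of $\mathcal B$ defining $G$. The function

$$
\Psi(\theta)=\min_t\Lambda_\alpha(\theta\cdot\phi+\bar t),\qquad\theta\in\mathbb R^p,
$$

is finite and convex, and its conjugate satisfies $\Psi^*(\mu(\phi))\le I(\mu)$.

Moving $\mu(\phi)$ slightly towards a relative interior point of the domain of $\Psi^*$ gives a relative interior point $z$, arbitrarily close to $\mu(\phi)$, with $\Psi^*(z)\le I(\mu)+\varepsilon$. Such a point is a subgradient of $\Psi$ at some $\theta$ [16, Theorems 23.4 and 23.5].

Let $t$ attain the minimum for this $\theta$, and set $f=\theta\cdot\phi+\bar t$. By Theorem A.6(i), $f$ is balanced. The differentiable function $\theta'\mapsto\Lambda_\alpha(\theta'\cdot\phi+\bar t)$ lies above $\Psi$ and agrees with it at $\theta$, so its gradient there is $z$. Hence $\mu^f(\phi)=z$ and $\mathcal H(f)=\theta\cdot z-\Psi(\theta)=\Psi^*(z)$. ∎

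**Proposition 3.6.** *If $f$ is balanced and $G$ is a neighbourhood of $\mu^f$, then*

$$
\liminf_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in G)\ge-\mathcal H(f).
$$

*Proof.* We construct an event on which the algorithm coincides exactly with the chain started from $u=(\frac12,\dots,\frac12)$.

By Theorem A.6(ii), there are $\ell$ and $p_0>0$ such that $\mathbb P_s(J_\ell=j)\ge2p_0$ for all $s$ and all $j\in\{-1,0,1\}^n$. Fix $0<\varepsilon<1/(2\ell)$. Constants $\delta\le1/2$, $\ell'$ and $\delta'\le\delta$ will be chosen in that order, independently of $N$. Divide the trees into three segments of lengths

$$
m=N-\ell\lceil\varepsilon N\rceil-\ell',\qquad \ell\lceil\varepsilon N\rceil,\qquad\ell'.
$$

*First segment: producing the deviation.* Require that $|J_m|\le\varepsilon m$, and that $|L^m(\phi)-m\mu^f(\phi)|\le\varepsilon m$ for $\phi=f$ and for each $\phi$ defining $G$. By Theorem A.5, these conditions fail with $\widetilde{\mathbb P}_u$-probability $O(e^{-cm})$, where $c=c(\varepsilon)>0$.

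Require also that all $m$ margins exceed $\delta$. The one-step density of the tilt is bounded by a constant $C$, so this has $\widetilde{\mathbb P}_u$-probability at least $(1-Cq(\delta))^m$. Choose $\delta$ so that

$$
1-Cq(\delta)\ge e^{-\min(\varepsilon,\,c/2)}\qquad\text{and}\qquad\ell q(\delta)\le p_0.
$$

For large $N$, all these requirements hold with $\widetilde{\mathbb P}_u$-probability at least $e^{-\varepsilon m}/2$. Undoing the tilt, their probability is at least a constant times $e^{-N(\mathcal H(f)+2\varepsilon)}$.

*Second segment: correcting the population sizes.* Split this segment into groups of $\ell$ trees. Require each group to have margins greater than $\delta$, and to change $J$ by minus its current sign in each coordinate. Given the past, each group succeeds with probability at least $2p_0-\ell q(\delta)\ge p_0$. At the end of the segment, $J=0$.

*Third segment: returning to the initial phase.* Require that $J_N=0$, that $|S_N-u|<\delta/4$, and that the last $\ell'$ margins exceed $\delta'$. Choose $\ell'$ by Theorem A.6(ii) and then $\delta'$ by Lemma A.1. The conditional probability of these requirements is then bounded below by a positive constant.

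Finally, require that $|U-S_N|\le\delta'/2$. Given the trees, this has probability $(\delta')^n$. The whole event has probability at least a constant times

$$
e^{-N(\mathcal H(f)+2\varepsilon)}\,p_0^{\varepsilon N}.\tag{10}
$$

We claim that on this event, for large $N$, the algorithm and the chain keep the same vertices. Suppose this holds at level $k-1$, and put $\Delta=S_N-u$. Since $J_N=0$, (4) gives $F_k^N/\alpha_k=N+\Delta_k$. Consequently

$$
\Big(U_k+\frac{F_k^i}{A_k}\Big)-\Big(u_k+\frac{F_k^i}{\alpha_k}\Big)=(U_k-S_{N,k})+\Delta_k\Big(1-\frac{F_k^i}{F_k^N}\Big).
$$

The right side has modulus at most $\delta'/2+\delta/4<\delta$. If particle $i$ belongs to one of the last $\ell'$ trees, its modulus is at most $\delta'/2+D\ell'/(\alpha_k(N-1))<\delta'$. In both cases it is smaller than the relevant margin. The integer parts therefore agree, which proves the claim at level $k$.

Thus $\eta^N=L^N/N$. For each $\phi$ defining $G$,

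$$
|\eta^N(\phi)-\mu^f(\phi)|\le\varepsilon+2D\|\phi\|\,(N-m)/N.
$$

Since $(N-m)/N\to\ell\varepsilon$, we have $\eta^N\in G$ when $\varepsilon$ is small and $N$ is large. Neither $\ell$ nor $p_0$ depends on $\varepsilon$, so letting $\varepsilon\to0$ in (10) finishes the proof. ∎

### 3.3. Proofs of the main results

*Proof of Theorem 3.1.* Lemma 3.5 and Proposition 3.6 give $\liminf N^{-1}\log\mathbb P(\eta^N\in G)\ge-I(\mu)$ for every neighbourhood $G$ of every $\mu\in\mathcal X$. This is the lower bound. It also shows that equality holds in (9), so $I$ is lower semicontinuous. Since $\mathcal X$ is compact, the level sets are compact, and (9) gives the upper bound on closed sets by a finite covering.

It remains to check that $I=\infty$ outside $\mathcal M$. Suppose that $I(\mu)<\infty$, and let $E_j\downarrow\emptyset$. Take $f_k=c1_{E_j}$ with $c>0$, and let the other components of $f$ vanish. Then

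$$
0\le\Lambda_\alpha(f)\le\log\int\exp\big(c\,\#\{v\in\mathbb T_\alpha:x_v\in E_j\}\big)\,d\mathbf P\longrightarrow0.
$$

Hence $c\lim_j\mu_k(E_j)\le I(\mu)$ for all $c$, and $\mu_k$ is countably additive. ∎

*Proof of Theorem 3.2.* Let $Q$ satisfy the constraints, and let $h$ be the positive eigenfunction of $\mathcal K_f$. The function

$$
p_f(s,\omega)=e^{L(s,\omega)(f)-\Lambda_\alpha(f)}\,h(T(s,\omega))/h(s)
$$

has integral one under $Q_S\otimes\mathbf P$. Since $T(S,\omega)$ and $S$ have the same law,

$$
H(Q\,|\,Q_S\otimes\mathbf P)\ge\mathbb E_Q\log p_f=\mu(f)-\Lambda_\alpha(f).
$$

Thus the right side of (7) is at least $I(\mu)$.

Conversely, suppose that $I(\mu)<\infty$. Lemma 3.5 gives a net of balanced $f$ with $\mu^f\to\mu$, $\limsup\mathcal H(f)\le I(\mu)$ and $\mathcal H(f)\le R:=I(\mu)+1$. Let $\pi^f$ be the invariant law of the tilted chain, and let $Q^f=p_f\cdot(\pi^f\otimes\mathbf P)$. Under $Q^f$, both $S$ and $T(S,\omega)$ have law $\pi^f$, the mean of $L$ is $\mu^f$, and the entropy in (7) equals $\mathcal H(f)$.

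We show that the laws $Q^f$ are uniformly absolutely continuous with respect to $\mathrm{Leb}\otimes\mathbf P$. Recall the entropy inequality

$$
\nu'(B)\le\frac{H(\nu'\,|\,\nu)+1}{\log(1/\nu(B))}.\tag{11}
$$

Fix $\kappa>1$. By Lemmas A.2(i) and A.4, there is an $m$ such that $\sup_s\mathbb P_s(S_m\in B)\le2e^{-\kappa m}$ whenever $\mathrm{Leb}(B)$ is small enough. Over $m$ steps started from $\pi^f$, the tilted chain has entropy $m\mathcal H(f)$ relative to the original one. For such $B$, (11) therefore gives

$$
\pi^f(B)\le\frac{mR+1}{\kappa m-1}\le\frac{R+1}{\kappa-1}.
$$

As $\kappa$ is arbitrary, the laws $\pi^f$ have uniformly integrable densities. A second use of (11) gives the same property for the $Q^f$.

By the Dunford–Pettis theorem, a subnet converges, against all bounded measurable functions, to a law $Q$. This law satisfies the constraints, and $\pi^f\otimes\mathbf P$ converges to $Q_S\otimes\mathbf P$ in the same sense. The formula $H(\nu'\,|\,\nu)=\sup_\psi\{\nu'(\psi)-\log\nu(e^\psi)\}$, with $\psi$ bounded and measurable, shows that $H(Q\,|\,Q_S\otimes\mathbf P)\le I(\mu)$. ∎

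*Proof of Corollary 3.3.* If $I(\mu)=0$, the minimizer in (7) is $Q_S\otimes\mathbf P$, with $Q_S$ invariant for the chain. By Lemma A.3, $Q_S$ is Lebesgue measure. With a uniform phase, a kept vertex of level $k-1$ with label $x$ has on average $g_k(x)/\alpha_k$ kept children [11, Lemma 3.1]. Hence $\mu_0=\eta_0$ and $\mu_k=\Phi_k(\mu_{k-1})$.

Since the level sets are compact, $I$ does have a zero, and $e(\varepsilon)>0$. Theorem 3.1 gives the limit in (i) wherever the nondecreasing function $e$ is right-continuous.

For (ii), the contraction principle [6, Theorem 4.2.1] gives the rate $\inf\{I(\mu):\alpha(\mu)=\alpha\}$. By (6), this is at least $-\inf_t\Lambda_\alpha(\bar t)$. If the latter is finite, Theorem A.6(i) provides a balanced minimizer $f=\bar t$. Taking stationary expectations in (4) gives $\alpha(\mu^f)=\alpha$. Convexity then gives $I(\mu^f)=\mathcal H(f)=-\Lambda_\alpha(\bar t)$. ∎

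**Remark 3.2.** The proof of the upper bound never uses the law of $U$. Under (AC), that bound also holds for deterministic offsets, and for offsets chosen after seeing the weights.

## 4. Comparisons and discrete weights

### 4.1. Comparison with other selection methods

With independent draws, the exponential cost of selecting many particles of small weight grows without bound as their weight decreases. With systematic selection it can stay bounded.

Let $0<\delta<1/8$ and $E_0=(2\delta,4\delta)$. Take $\eta_0$ uniform on $E=E_0\cup(2-4\delta,2-2\delta)$. Let $n=1$ and $g_1(x)=x$, and let $K_1$ be the identity. Put

$$
\Gamma=\{\mu:\ \mu_0(E_0)<3/5,\ \mu_1(E_0)>1/3\}.
$$

**Proposition 4.1.** *For every such $\delta$, systematic selection satisfies*

$$
\liminf_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in\Gamma)\ge-\log4.
$$

*For multinomial, residual or stratified selection, $\mathbb P(\eta^N\in\Gamma)\le(12e\delta)^{N/3}$.*

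*Proof.* Draw independent uniform points of $(\delta,2\delta)$ and $(1-2\delta,1-\delta)$, and call them $S,S'$ in a uniformly random order. Put $X=1+S'-S$. Then $X\in E$, $\mathbb EX=1$ and $\lfloor S+X\rfloor=1$, and the new phase $S'$ has the law of $S$. The corresponding measures $\mu_0=\mu_1$ give mass $1/2$ to $E_0$.

Given $S$, the variable $X$ is uniform on an interval of length $\delta$, whereas $E$ has length $4\delta$. The entropy in (7) is therefore $\log4$. Since $\Gamma$ is open, the first claim follows.

If $\eta_0^N(E_0)<3/5$, the particles in $E_0$ carry at most a fraction $4\delta$ of the total weight. For the other three methods, their number of children is conditionally a sum of independent Bernoulli variables, with total mean at most $4\delta N$. Chernoff's bound gives the second claim. ∎

Conversely, let $\mu_0=\eta_0$ and $\mu_1=\eta_0(\cdot\,|\,E_0)$. The multinomial rate (1) is finite. But $I(\mu)=\infty$, because under systematic selection a particle in $E_0$ has at most one child. For small $\delta$, therefore, neither rate function dominates the other.

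### 4.2. A model with two-valued potentials

The filtering example of [11] has potentials that take only two values. We show that such potentials can destroy the large deviation principle.

Let $E=\{a,b,c\}$ and $n=2$. Let $\eta_0$ be uniform, and set

$$
K_1(x,\cdot)=K_2(x,\cdot)=(1-\rho)\delta_x+\rho\eta_0,\qquad g_1=(1,3,3),\qquad g_2=(6,1,6),
$$

with values listed in the order $a,b,c$. Consider the closed set

$$
\Gamma_0=\{\mu:\ \mu_0(a)=7/10,\ \ \mu_0(b)=\mu_1(b)=\mu_2(b)=1/5\}.
$$

Let $\Gamma_1\supset\Gamma_0$ be the open set on which these four numbers differ from the stated values by less than $10^{-4}$.

**Theorem 4.2.** *Let $0\le\rho\le1/8$. Then*

$$
\mathbb P(\eta^N\in\Gamma_0)\ge\frac{4^{-N}}{40}\quad\text{if }10\mid N,\qquad\qquad \mathbb P(\eta^N\in\Gamma_1)\le4^N\rho^{N/2000}\quad\text{if }10\nmid N.
$$

*Consequently, for all sufficiently small $\rho\ge0$, $\eta^N$ satisfies no large deviation principle at speed $N$.*

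*Proof.* Realize each mutation by redrawing the state from $\eta_0$ with probability $\rho$. Let $R$ be the number of redraws among the $2N$ mutations.

*Multiples of ten.* Suppose that the initial population repeats the word $b\,a\,a\,a\,a\,a\,b\,c\,a\,a$, that $R=0$, that $U_1<1/8$ and that $U_2\ge4/5$. Then $A_1=8/5$, and successive particles of type $b$ are preceded by normalized weights totalling $0,5,10,\dots$. Each has $\lfloor U_1+15/8\rfloor=1$ child.

In generation 1, type $b$ therefore occupies the positions congruent to $1$ modulo $5$. Hence $A_2=5$, and each of these particles has $\lfloor U_2+1/5\rfloor=1$ child. Thus $\eta^N\in\Gamma_0$. The event just described has probability $3^{-N}(1-\rho)^{2N}/40\ge4^{-N}/40$.

*Other values of $N$.* Suppose that $10\nmid N$ and $\eta^N\in\Gamma_1$. Then $|A_1-8/5|<2\cdot10^{-4}$ and $|A_2-5|<5\cdot10^{-4}$. Call a position $j$ in generation 1 *good* if its particle has type $b$, is the only child of a parent of type $b$, and has a child itself. Let $m$ be the number of good positions. We bound $m$ from below and from above.

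Put $b_k=N\eta_k^N(b)$. A particle of type $b$ has one or two children at the first selection, and at most one at the second. So at least $b_2-R$ particles of type $b$ in generation 1 have a child. At most $R$ of them have a parent of another type. At most $2(b_1+R-b_0)$ have both a parent of type $b$ and a sibling. Therefore

$$
m\ge b_2-2(b_1-b_0)-4R\ge0.1995\,N-4R.\tag{12}
$$

For the upper bound, define points $z_j=(x_j,y_j)$, for $0\le j\le N$, by

$$
x_j=5(j+1-U_1)A_1-8j,\qquad y_j=5U_2+(5/A_2-1)F_2^j.
$$

Let $j$ be good, with parent $i$. Since $C_1^{i-1}=j-1$ and $C_1^i=j$, (2) gives

$$
3-A_1<(j-U_1)A_1-F_1^{i-1}\le A_1.
$$

As $F_1^{i-1}$ is an integer, $x_j+8j\in5\mathbb Z+(0,10A_1-15]$. Since particle $j$ has a child, $U_2+F_2^j/A_2\in\mathbb Z+[0,1/A_2)$. As $F_2^j\equiv j\pmod5$, it follows that $y_j+j\in5\mathbb Z+[0,5/A_2)$. Together these give

$$
z_j\in p+[0,3/2]^2\quad\text{for some }p\in\mathbb Z^2\text{ with }p\equiv(2j,-j)\pmod5.\tag{13}
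$$

All such $p$ belong to the lattice $\{p:p_1+2p_2\equiv0\pmod 5\}$, whose nonzero vectors have norm at least $2$. Distinct squares in (13) are thus at distance at least $1/2$. Each square also determines $j$ modulo $5$.

The path $(z_j)$ cannot stay in one square. If $h$ is the initial number of particles of type $b$ or $c$, then

$$
z_N-z_0=(10h-3N,\ 5b_1-N).
$$

The first coordinate has modulus at least $2$ unless $N\equiv0,3,7\pmod{10}$. In the last two cases, the second coordinate has modulus at least $2$. So $|z_N-z_0|\ge2$.

Let $v=\max(|5A_1-8|,\,6|5/A_2-1|)$, so that $0<v\le10^{-3}$. Every step of the path has norm at most $v$, and one coordinate moves monotonically by at least $v/6$ per step.

Suppose that $m\ge1$, and divide the ordered good positions into $r$ maximal runs belonging to the same square. A run has at most $9/(5v)+1\le2/v$ members, so $r\ge mv/2$. Gaps within a run are at least $5$, and gaps between runs are at least $1/(2v)$. If $r=1$, then $|z_N-z_0|\ge2$ forces at least $1/(2v)$ steps outside the run. In every case,

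$$
N\ge5(m-r)+\frac r{4v}\ge5m+\frac r{5v}\ge5.1\,m.
$$

The bound $N\ge5.1\,m$ is trivial when $m=0$. With (12), it gives $R\ge N/2000$, an event of probability at most $4^N\rho^{N/2000}$.

Finally, a large deviation principle would give

$$
\limsup_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in\Gamma_0)\le\liminf_{N\to\infty}\frac1N\log\mathbb P(\eta^N\in\Gamma_1).
$$

This is false when $4\rho^{1/2000}<1/4$. ∎

**Remark 4.1.** Adding to each state an independent uniform coordinate, redrawn at every step, makes $\eta_0$ and the kernels absolutely continuous. The hypotheses of [11, Conjecture 3.1] therefore do not suffice for a large deviation principle. This does not contradict that conjecture, which concerns convergence only.

### 4.3. Divisible population sizes

On a finite state space, the arithmetic obstruction disappears along highly divisible values of $N$. These values are also the least favourable ones.

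**Theorem 4.3.** *Let $E$ be finite, with arbitrary kernels and positive potentials. There is a rate function $I_*$ for which the upper bound of Theorem 3.1 holds along all $N$. The matching lower bound holds along any sequence whose terms are eventually divisible by each fixed integer, such as $N=j!$.*

*Proof.* We use a standard supermultiplicativity argument. Let $\nu\in\mathcal M$. Given $U=u$, induction on the level shows that $\eta^N=\nu$ if and only if the chain with parameter $\alpha(\nu)$, started from $u$, satisfies $L^N=N\nu$. In that case $J_N=0$, and $S_N=u$ by (4). Concatenating independent blocks gives

$$
\mathbb P(\eta^{jM}=\nu\,|\,U)\ge\mathbb P(\eta^M=\nu\,|\,U)^j.
$$

By Jensen's inequality, the same holds without conditioning.

Put $i(\nu)=\inf_M\{-M^{-1}\log\mathbb P(\eta^M=\nu)\}$, and let $I_*$ be the lower semicontinuous envelope of $i$. The two functions have the same infimum on open sets, so the last inequality gives the lower bound. The upper bound follows because $\eta^N$ takes at most $(N+1)^{(n+1)|E|}$ values $\nu$, each with probability at most $e^{-NI_*(\nu)}$. ∎

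These results do not describe the rates for other values of $N$. They also leave open the case of weights with singular continuous laws.

## Appendix A. Spectral results for the chain of phases

Throughout the appendix, (AC) holds and $\alpha\in(0,1]^n$ is fixed.

**Lemma A.1.** *The quantity $q(\delta)=\sup_s\mathbf P(d(s,\omega)\le\delta)$ tends to zero with $\delta$. If $s,s'\in\mathsf S$ and $|s'-s|<d(s,\omega)$, then the same vertices are kept from $s$ and from $s'$, and $T(s',\omega)-T(s,\omega)=s'-s$.*

*Proof.* Each $r_i$ with $i\ge1$ has the form $s_k+\alpha_k^{-1}\sum_{v\in V}g_k(x_v)$, where $V$ is a nonempty subset of level $k-1$ of $\mathbb T_\alpha$. There are finitely many such subsets. For each fixed one, the sum is bounded and has an absolutely continuous law. This proves the first claim. The second follows from (3) by induction on the level. ∎

Fix $1\le k\le n$. For measurable $\rho:E\to[0,1]$, put

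$$
R_m(\rho)=\sup_s\mathbb E_s\prod_v\rho(y_v),
$$

where $v$ ranges over the kept vertices of level $k-1$ in the first $m$ trees.

**Lemma A.2.** *(i) For every $\kappa>0$ there is $c>0$ such that $\sup_s\mathbb P_s(\min_jN_j^m<cm)\le e^{-\kappa m}$ for large $m$.*

*(ii) If $\rho<1$ everywhere, then $R_m(\rho)\to0$. If $\rho_\tau\to0$ pointwise as $\tau\to\infty$, then $\limsup_m m^{-1}\log R_m(\rho_\tau)\to-\infty$.*

*Proof.* (i) We have $N_0^m=m$. Call a tree bad if $g_j(x_v)<\theta$ for some vertex $v$ of level $j-1$ in $\mathbb T_\alpha$. This has probability tending to zero with $\theta$. If $N_{j-1}^m\ge cm$ and at most $cm/(2D)$ trees are bad, then (4) gives $N_j^m\ge\theta cm/2-1$. The claim follows from (5) by induction on $j$.

(ii) Now call a tree bad if $\rho(y_v)>\theta$ for some vertex $v$ of level $k-1$ in $\mathbb T_\alpha$. When this has small enough probability, (i) and (5) give

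$$
R_m(\rho)\le2e^{-\kappa m}+\theta^{cm/2}
$$

for large $m$. For the first claim take $\theta<1$ close to $1$. For the second take $\theta=e^{-2\kappa/c}$ and $\tau$ large. ∎

**Lemma A.3.** *For $t\in\mathbb R^n\setminus\{0\}$, $\sup_s|\mathbb E_se^{it\cdot Y_m}|\to0$. For $s\in\mathsf S$, $t\in\mathbb R^n$ and $\varphi\in C(\mathsf S)$,*

$$
\mathbb E_s\big[e^{it\cdot J_m}\varphi(S_m)\big]\longrightarrow1_{\{t\in2\pi\mathbb Z^n\}}\int_{\mathsf S}\varphi(u)\,du.
$$

*Proof.* Let $k$ be the largest index with $t_k\ne0$. By (P), $|\mathbb E_se^{it\cdot Y_m}|\le R_m(\rho)$, where $\rho=|K_{k-1}(e^{it_kg_k/\alpha_k})|$. By (AC), $\rho<1$, so Lemma A.2 gives the first claim.

Since $S_m\equiv Y_m$ modulo $\mathbb Z^n$, Weyl's criterion shows that $S_m$ is asymptotically uniform on the torus. In particular, its mass near the boundary of $\mathsf S$ is asymptotically small. This settles the case $t\in2\pi\mathbb Z^n$.

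For other $t$, it allows us to assume that $\varphi$ vanishes on the boundary. Approximate $e^{-it\cdot u}\varphi(u)$ uniformly by trigonometric polynomials, and apply the first claim at the nonzero frequencies in $t+2\pi\mathbb Z^n$. ∎

**Lemma A.4.** *Fix $m\ge1$ and a tuple $f$ of bounded measurable complex functions. The measures*

$$
\nu_s=\mathbb E_s\big[e^{L^m(f)};\ N_{n-1}^m\ge1,\ S_m\in\cdot\,\big]
$$

*are absolutely continuous, and $s\mapsto\nu_s$ is continuous in total variation.*

*Proof.* On $\{N_{k-1}^m\ge1\}$, (4) and (P) show that $Y_{m,k}$ has an absolutely continuous law given the labels of levels less than $k-1$. By induction and Fubini's theorem, $Y_m$ has an absolutely continuous law on $\{N_{n-1}^m\ge1\}$. So does $S_m=Y_m-J_m$, because $J_m$ is integer-valued.

By Lemma A.1, outside an event of probability at most $mq(|s'-s|)$, the chains started from $s$ and $s'$ keep the same vertices, and their final phases differ by $s'-s$. So $\nu_{s'}$ is within $2e^{mD\|f\|}mq(|s'-s|)$ of the translate of $\nu_s$ by $s'-s$. Continuity of translation in $L^1$ completes the proof. ∎

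We use two standard facts. First, the spectral radius of a positive operator on $C(\mathsf S)$ belongs to its spectrum, and has a nonnegative eigenfunction if it is a pole of the resolvent [17, Chapter V]. Second, a simple eigenvalue that strictly dominates the rest of the spectrum persists under analytic perturbation. The eigenvalue and its projection vary analytically, and the spectral gap is locally uniform [13, Chapter III].

**Theorem A.5.** *Let $f\in\mathcal B$.*

*(i) The operator $\mathcal K_f$ has a simple, strictly dominant eigenvalue $e^{\Lambda_\alpha(f)}$, with a continuous eigenfunction $h>0$. Uniformly in $s$, $m^{-1}\log\mathbb E_se^{L^m(f)}\to\Lambda_\alpha(f)$.*

*(ii) Define $\widetilde{\mathbb P}_s$ on the first $m$ trees by its density $e^{L^m(f)-m\Lambda_\alpha(f)}h(S_m)/h(s)$. For $t\notin2\pi\mathbb Z^n$, the operator $\mathcal Q_t\varphi(s)=\widetilde{\mathbb E}_s[e^{it\cdot J_1}\varphi(S_1)]$ has spectral radius less than one.*

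*(iii) The tilted chain has a unique invariant law $\pi^f$. Put $\mu^f=\widetilde{\mathbb E}_{\pi^f}L^1$. The function $\Lambda_\alpha$ is convex and is analytic on finite-dimensional subspaces. Its derivative at $f$ in the direction $\phi$ is $\mu^f(\phi)$. For each $\varepsilon>0$, $\widetilde{\mathbb P}_s(|L^m(\phi)/m-\mu^f(\phi)|>\varepsilon)$ decays exponentially in $m$.*

*Proof.* By Lemma A.1, $\mathcal K_f$ preserves $C(\mathsf S)$, also for complex $f$. It depends analytically on $f$ because $L$ is bounded.

By Lemma A.4 and the Arzelà–Ascoli theorem, the part of $\mathcal K_f^m$ coming from $\{N_{n-1}^m\ge1\}$ is compact. By Lemma A.2(i), the remainder has norm at most $e^{m(D\|f\|-\kappa)}$, for any $\kappa$ and large $m$. The essential spectral radius is therefore zero. Thus every nonzero spectral value is an eigenvalue and a pole of the resolvent.

For real $f$, the spectral radius $\lambda$ is at least $e^{-D\|f\|}$, so it has an eigenfunction $h\ge0$. By Lemma A.3,

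$$
\lambda^mh(s)\ge e^{-mD\|f\|}\,\mathbb E_sh(S_m)>0
$$

for large $m$. Hence $h>0$. Comparing the function $1$ with $h$ gives the limit in (i), with $\Lambda_\alpha(f)=\log\lambda$.

The operator $\mathcal Q_t$ is a contraction, conjugate to $\lambda^{-1}\mathcal K_{f+i\bar t}$. Suppose that $\mathcal Q_t\varphi=z\varphi$ with $|z|=1$ and $\varphi\ne0$, and let $s$ maximize $|\varphi|$. The variable $e^{it\cdot J_m}\varphi(S_m)$ has modulus at most $|\varphi(s)|$ and has $\widetilde{\mathbb P}_s$-mean $z^m\varphi(s)$. It therefore equals $z^m\varphi(s)$ almost surely under $\widetilde{\mathbb P}_s$, and also under the equivalent law $\mathbb P_s$.

Lemma A.3 now forces $t\in2\pi\mathbb Z^n$, $z=1$ and $\int\varphi=\varphi(s)$, so that $\varphi$ is constant. A contraction has no nontrivial Jordan block at $1$. This proves (i), (ii) and the existence and uniqueness of $\pi^f$.

Convexity follows from Hölder's inequality. Perturbation theory gives analyticity and the formula for the derivative. Finally,

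$$
m^{-1}\log\widetilde{\mathbb E}_se^{\tau L^m(\phi)}\to\Lambda_\alpha(f+\tau\phi)-\Lambda_\alpha(f),
$$

and Chernoff's bound with small $|\tau|$ gives the exponential decay. ∎

**Theorem A.6.** *(i) Suppose that $\inf_t\Lambda_\alpha(\bar t)>-\infty$. Then, for every $f\in\mathcal B$, the function $t\mapsto\Lambda_\alpha(f+\bar t)$ attains its minimum, and $f+\bar t$ is balanced at any minimizer.*

*(ii) Suppose that a balanced $f$ exists. For every $j\in\mathbb Z^n$ and every nonempty open $O\subset\mathsf S$,*

$$
\inf_s\mathbb P_s(J_m=j,\ S_m\in O)>0\qquad\text{for all large }m.
$$

*Proof.* (i) Let $W$ be a bounded random variable without atoms, with essential supremum $w$. By the Cauchy–Schwarz inequality, for $\tau,\varepsilon>0$,

$$
\mathbb Ee^{\tau W}\le\mathbb P(W>w-\varepsilon)^{1/2}\big(\mathbb Ee^{2\tau W}\big)^{1/2}+e^{\tau(w-\varepsilon)}.
$$

The last term is $o\big((\mathbb Ee^{2\tau W})^{1/2}\big)$ as $\tau\to\infty$. Hence $(\mathbb Ee^{\tau W})^2/\mathbb Ee^{2\tau W}\to0$.

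Fix $t\ne0$, and let $k$ be the largest index with $t_k\ne0$. By the preceding observation, the functions

$$
\rho_\tau=\frac{\big(K_{k-1}e^{\tau t_kg_k/\alpha_k}\big)^2}{K_{k-1}e^{2\tau t_kg_k/\alpha_k}}\le1
$$

tend pointwise to zero. Let $\mathcal G$ be generated by the labels of levels less than $k-1$. By (P),

$$
\mathbb E_s\big[e^{\tau t\cdot Y_m}\,\big|\,\mathcal G\big]^2=\mathbb E_s\big[e^{2\tau t\cdot Y_m}\,\big|\,\mathcal G\big]\prod_v\rho_\tau(y_v).
$$

The Cauchy–Schwarz inequality then gives

$$
\big(\mathbb E_se^{\tau t\cdot Y_m}\big)^2\le R_m(\rho_\tau)\,\mathbb E_se^{2\tau t\cdot Y_m}.
$$

Since $Y_m-J_m$ is bounded, Theorem A.5(i) and Lemma A.2(ii) imply that $\Lambda_\alpha(2\tau\bar t)-2\Lambda_\alpha(\tau\bar t)\to\infty$. By the assumed lower bound, $\Lambda_\alpha(\tau\bar t)\to\infty$.

A finite convex function on $\mathbb R^n$ that tends to infinity along every ray has compact level sets. Also $|\Lambda_\alpha(f+\bar t)-\Lambda_\alpha(\bar t)|\le D\|f\|$. The minimum is therefore attained. At a minimizer the gradient $(\mu_k^{f+\bar t}(1)-1)_k$ vanishes, so $f+\bar t$ is balanced.

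(ii) We prove a local limit theorem under the balanced tilt. Take a continuous $\varphi\ge0$, supported in $O$ and not identically zero. Fourier inversion gives

$$
\widetilde{\mathbb E}_s[\varphi(S_m);J_m=j]=(2\pi)^{-n}\int_{[-\pi,\pi]^n}e^{-it\cdot j}\,\mathcal Q_t^m\varphi(s)\,dt.\tag{14}
$$

Outside any neighbourhood of $0$, the integrand decays exponentially and uniformly, by Theorem A.5(ii) and compactness. Near $0$, perturbation theory gives $\mathcal Q_t^m=z(t)^m\Pi_t+O(\theta^m)$ for some $\theta<1$, where $\Pi_t\varphi\to\pi^f(\varphi)$ uniformly as $t\to0$. Because $f$ is balanced,

$$
z(t)=1-\tfrac12\,t\cdot\Sigma t+o(|t|^2),
$$

where $\Sigma$ is the limit of $\operatorname{Cov}(J_m)/m$ under $\widetilde{\mathbb P}_{\pi^f}$.

We check that $\Sigma$ is positive definite. Fix $t\ne0$. The spectral gap provides a continuous solution $\chi$ of $\chi(s)-\mathcal Q_0\chi(s)=\widetilde{\mathbb E}_s[t\cdot J_1]$. Then $t\cdot J_m+\chi(S_m)-\chi(S_0)$ is a martingale whose stationary increments have variance $t\cdot\Sigma t$. If this variance vanished, $|t\cdot Y_m|$ would be almost surely bounded by a constant independent of $m$. The same would hold under $\mathbb P_{\pi^f}$, contradicting Lemma A.3 at a small multiple of $t$.

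Rescaling $t$ by $\sqrt m$ in (14) now gives, uniformly in $s$,

$$
m^{n/2}\,\widetilde{\mathbb E}_s[\varphi(S_m);J_m=j]\longrightarrow\frac{\pi^f(\varphi)}{\sqrt{(2\pi)^n\det\Sigma}}.
$$

By Lemma A.3, $\mathbb E_{\pi^f}\varphi(S_m)>0$ for large $m$. Equivalence of the two laws then gives $\pi^f(\varphi)=\widetilde{\mathbb E}_{\pi^f}\varphi(S_m)>0$. For each fixed $m$ the density of the tilt is bounded uniformly in $s$, and (ii) follows. ∎
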